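# Power Diagrams and Least $p$th-Power Assignments in the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power diagram assigns the points of the unit $d$-cube to finitely many sites. Aurenhammer, Hoffmann, and Aronov showed that this assignment minimizes the mean squared distance among all assignments with the same capacities. We prove that, for a continuous and nonvanishing density, the same assignment also minimizes the $L^p$-norm of the distance up to a constant factor, for every $1<p<\infty$. The factor depends only on $d$, $p$, and the density, and not on the number, positions, or capacities of the sites. For the uniform density and fixed $d\ge2$, we determine the worst factor for $n$ sites throughout the range $1\le p\le\infty$. It is of order $\min\{p^*,\log n\}$, where $p^*=\max\{p,p/(p-1)\}$. In particular, it is $\Theta(\log n)$ both for the mean distance and for the largest distance. The constant-factor bound extends to Brenier maps onto arbitrary measures with finite $p$th moment. It fails for general finite point sets, but holds with an additive error for evenly spread points and sites in the cube.

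**Key Words.** Power diagrams, Least-squares assignments, Optimal transport, Calderón–Zygmund estimates.

## 1. Introduction

This paper asks how good a power diagram is for objectives other than the one it is known to optimize.

Let a probability density on the unit cube and a finite set of *sites* be given. An *assignment* sends each point of the cube to a site, and the mass that a site receives is its *capacity*. Aurenhammer, Hoffmann, and Aronov [3, Theorem 1] proved that, for a continuous and nonvanishing density, any capacities can be realized by a power diagram of the sites. They also proved that the resulting assignment is a least-squares assignment subject to these capacities. Their theorem is the semi-discrete case of the theory of quadratic optimal transport [5], [18].

The exponent 2 is special. If the $p$th power of the distance is to be minimized, the optimum is induced by a different weighted Voronoi diagram for each $p$; see [14] and [15]. Its regions have curved boundaries and need not be convex. The loss of convexity for $p=1$ is already pointed out in [3, Section 6]. For that exponent, and for equal areas in the plane, Aronov, Carmi, and Katz [2] constructed special convex partitions that approximate the optimum within a constant factor.

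Our main result is that no special construction is needed when $1<p<\infty$. Under the hypotheses of the continuous case of [3], the power diagram itself is optimal up to a factor that depends only on $p$, the dimension, and the density. A single convex partition thus serves all these exponents, however many sites there are and wherever they lie. For the uniform density we also find the order of the worst factor as a function of $p$ and of the number $n$ of sites, including $p=1$ and $p=\infty$.

To our knowledge, no such comparison has been proved before. Three lines of work come closest.

- Bouchitté, Jimenez, and Rajesh [4] bound the longest distance in an optimal transport by a fractional power of its cost. For sites in the cube, interpolation then compares different exponents, but loses a power of $n$.
- Stability theorems bound the $L^2$-distance between two quadratic optimal maps by a fractional power of the transport distance between their targets [11]. For the uniform density and the quadratic distance, the sharp exponent is $1/3$ [19]. Our estimate concerns the case where one of the maps is the identity. It is linear, and it holds in $L^p$ for every $1<p<\infty$.
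- Goldman, Huesmann, and Otto [16], building on [17], show that the quadratic optimal displacement is close to the gradient of a solution of a Poisson equation. They assume local bounds on the *quadratic* transport distance to the uniform measure. It seems likely that their estimates could also be used for our problem when $p>2$ and the density is uniform, at least away from the boundary. For $p<2$, however, a cheap competing assignment need not have comparably small quadratic cost.

Our proof uses the linearization of optimal transport to the Helmholtz decomposition, an idea found in [5] and exploited in [1] and [16]. It compares level sets, in the spirit of Caffarelli and Peral [8]. The point specific to our argument is that displacements of length $\lambda$ are examined at the spatial scale $K\lambda$, for a large constant $K$. Above this scale the problem is nearly linear. Below it, the theorem of Jörgens, Calabi, and Pogorelov forces the assignment to be nearly a translation.

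Section 2 states the two theorems and prepares their proofs. Section 3 treats the small scales, and Section 4 treats the large scales and completes the upper bounds. Matching examples are constructed in Section 5. Section 6 deals with general target measures and with finite point sets.

## 2. Approximation Theorems

Let $Q=[0,1]^d$, let $\varrho$ be a continuous and nonvanishing probability density on $Q$, and let $\mu$ be the measure it defines. Let $S\subset\mathbb R^d$ be finite. An *assignment* is a measurable map $A\colon Q\to S$, and its *capacities* are the numbers $\mu(A^{-1}(s))$. Put

$$\operatorname{cost}_p(A)=\Big(\int_Q|A(x)-x|^p\varrho(x)\,dx\Big)^{1/p},$$

with the essential supremum for $p=\infty$. An assignment $L$ is *induced by a power diagram* if there are weights $w(s)$ such that $L(x)$ minimizes $|x-s|^2-w(s)$ over $s\in S$, for every $x$.

**THEOREM 1.** *Let $\varrho$ be continuous and nonvanishing on $Q$, and let $1<p<\infty$. There is a constant $C_p$, depending only on $d$, $p$, and $\varrho$, with the following property. If $S\subset\mathbb R^d$ is finite, $L\colon Q\to S$ is induced by a power diagram, and $A\colon Q\to S$ has the same capacities as $L$, then*

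$$\operatorname{cost}_p(L)\le C_p\operatorname{cost}_p(A).$$

For the uniform density, let $R_d(p,n)$ be the supremum of $\operatorname{cost}_p(L)/\operatorname{cost}_p(A)$ over all such $S$, $L$, and $A$ with $|S|\le n$. Write $p^*=\max\{p,p/(p-1)\}$, so that $p^*=\infty$ for $p=1$ and $p=\infty$.

**THEOREM 2.** *For $d\ge2$, $n\ge2$, and $1\le p\le\infty$,*

$$R_d(p,n)=\Theta\big(\min\{p^*,\log n\}\big),$$

*where the implied constants depend only on $d$.*

We prove the two upper bounds together. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $\varrho$. We write $|E|$ for the volume of a set, and $B(x,r)$ for a ball.

The function

$$\varphi(x)=\max_{s\in S}\Big(\langle x,s\rangle-\tfrac12|s|^2+\tfrac12w(s)\Big)$$

is convex, and $L(x)$ belongs to its subdifferential $\partial\varphi(x)$. In particular, $\langle L(z)-L(x),z-x\rangle\ge0$ for all $x$ and $z$. Define

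$$u(x)=\varphi(x)-\tfrac12|x|^2,\qquad v(x)=L(x)-x.$$

The *displacement* $v$ equals $\nabla u$ almost everywhere.

We first deal with sites outside the cube. Let $\Pi$ be the nearest-point projection onto $Q$, and let $h(x)=\operatorname{dist}(L(x),Q)$. Call $x$ *regular* if $h(x)\le|v(x)|/2$. Define three vector fields:

- $f(x)=\Pi(L(x))-x$ at regular points, and $f(x)=0$ elsewhere;
- $g_1(x)=\Pi(A(x))-x$;
- $g_2(x)=0$ at regular points, and $g_2(x)=\Pi(L(x))-x$ elsewhere.

With $H_0(x)=|A(x)-x|+2h(x)$, we have

$$|f|\le\min\{|v|,\sqrt d\},\qquad |v-f|,\ |g_1|,\ |g_2|\le H_0. \tag{1}$$

Since $L$ and $A$ have equal capacities, $\Pi\circ L$ and $\Pi\circ A$ have the same distribution under $\mu$. Hence, for every continuous $\zeta$,

$$\int\big[\zeta(z+f(z))-\zeta(z)\big]\varrho(z)\,dz=\int\big[\zeta(z+g_1(z))-\zeta(z+g_2(z))\big]\varrho(z)\,dz. \tag{2}$$

Next we remove the boundary. Call the hyperplanes $x_i\in\mathbb Z$ *walls*. Extend $\varrho$, $u$, and $H_0$ to $\mathbb R^d$ by even reflection in the walls. Extend $v,f,g_1,g_2$ by reflecting each vector together with its base point, and set them to zero on the walls. All these objects then live on the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$.

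The function $u$ is Lipschitz, $v=\nabla u$ almost everywhere, and $u+\frac12|x|^2$ is convex on each unit cube. The map $x\mapsto x+f(x)$ sends each unit cube into itself. Identity (2) holds on each unit cube. It therefore holds over $\mathbb R^d$ for compactly supported $\zeta$, and over $\mathbb T$ for periodic $\zeta$.

Norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mathbb T$. Under $\mu$, the function $h$ has the same distribution as $\operatorname{dist}(A(x),Q)$, which is at most $|A(x)-x|$. So, for all $1\le p\le\infty$,

$$\operatorname{cost}_p(L)\le C\|v\|_p,\qquad \|H_0\|_p\le C\operatorname{cost}_p(A). \tag{3}$$

Our first observation says that a long displacement cannot occur in isolation. It is a variant of the monotonicity argument in [4] and [17].

**OBSERVATION 1.** *If $t=|f(x)|>0$, then $|v|\ge t/6$ on a subset of $B(x,t)$ of volume at least $ct^d$.*

*Proof.* We may assume $x\in Q$. As $x$ is regular, $|v(x)|\le t+h(x)$ gives $|v(x)|\le2t$. The projection property gives $\langle v(x),f(x)\rangle\ge t^2$. Let $z$ be an interior point of $Q$ within distance $t/20$ of the point $x+f(x)/2\in Q$. Such points fill a volume of at least $ct^d$, and they satisfy $|z-x|\le0.55t$. By monotonicity of $L$,

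$$\langle v(z),z-x\rangle\ge\langle v(x),z-x\rangle-|z-x|^2\ge(0.5-0.1-0.3025)t^2.$$

Thus $|v(z)|\ge0.0975t/0.55>t/6$. □

We use twice the following standard fact. A sequence of convex functions that is bounded in $L^1_{\rm loc}$ on an open convex set has a subsequence that converges locally uniformly, with gradients converging almost everywhere.

**LEMMA 1.** *For every $\varepsilon>0$ there is an $\varepsilon'>0$, depending only on $\varepsilon$, $d$, and $\varrho$, such that $\|H_0\|_1\le\varepsilon'$ implies $\sup|f|\le\varepsilon$.*

*Proof.* Suppose there is a sequence of instances with $\|H_0\|_1\to0$ and $\sup|f|>\varepsilon$. By (1) and Poincaré's inequality, the functions $\varphi$, normalized to have mean zero on $Q$, are bounded in $L^1(Q)$. A subsequence converges in the interior of $Q$ to an integrable convex function $\varphi_\infty=u_\infty+\frac12|x|^2$.

The maps $A$ tend to the identity in $L^1$, so $\nabla\varphi_\infty$ preserves $\mu$. Convexity yields

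$$u_\infty(\nabla\varphi_\infty(x))\ge u_\infty(x)+\tfrac12|\nabla u_\infty(x)|^2$$

almost everywhere. Integrating against $\mu$ shows that $\nabla u_\infty=0$. Hence $v\to0$ in measure, contrary to Observation 1. □

To treat both theorems at once, we allow $H_0$ to be enlarged. A bounded periodic function $H\ge H_0$ is called a *control* if

$$\varrho f=\nabla U+F,\qquad |F|\le H, \tag{4}$$

for some periodic Lipschitz function $U$ and some vector field $F$. For the uniform density $H_0$ is itself a control, with $U=u$. We fix a control $H$ and aim to bound $v$ in terms of it.

## 3. Rigidity at the Scale of the Displacement

This section shows that, outside two exceptional sets, a displacement longer than $\lambda$ survives averaging over a ball of radius $K\lambda$.

Put $\beta=1+1/(2d)$. For a number $a>0$, call a point $x$ *$a$-calm* if

$$|z-x|\ge2a\,(|f(z)|/a)^\beta\qquad\text{for all }z\in\mathbb R^d\text{ with }|f(z)|>a.$$

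Thus $f$ grows sublinearly with the distance from a calm point.

For $0\le\tau\le1$ let $z_\tau=z+\tau g_1(z)+(1-\tau)g_2(z)$. Given $\lambda,\delta>0$, define a periodic measure $\sigma$ by

$$\int\zeta\,d\sigma=\int_{\{H>\delta\lambda\}}H(z)\Big(\zeta(z)+\int_0^1\zeta(z_\tau)\,d\tau\Big)dz.$$

Call $x$ *$(\lambda,\delta)$-quiet* if $\sigma(B(x,\lambda/\delta))\le\delta\lambda^{d+1}$.

**LEMMA 2.** *The points of $\mathbb T$ that are not $a$-calm, and those that are not $(\lambda,\delta)$-quiet, have volume at most*

$$C\int_{\{|v|\ge a/6\}}\Big(\frac{|v|}{a}\Big)^{1/2}\qquad\text{and}\qquad\frac{C}{\delta^{d+1}\lambda}\int_{\{H>\delta\lambda\}}H,$$

*respectively. The integrals are over subsets of $\mathbb T$.*

*Proof.* For any periodic measure $\sigma'$ and any $R>0$, Fubini's theorem gives

$$\int_{\mathbb T}\sigma'(B(x,R))\,dx=|B(0,R)|\,\sigma'(\mathbb T). \tag{5}$$

The second bound follows from (5) and Markov's inequality.

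Suppose $x$ is not $a$-calm. Then for some integer $j\ge0$ there is a point $z$ with $2^ja<|f(z)|\le2^{j+1}a$ and $|z-x|<R_j$, where $R_j=2a\,2^{(j+1)\beta}$. By Observation 1, the ball $B(x,2R_j)$ contains a volume at least $c(2^ja)^d$ of the set $E_j=\{|v|\ge2^ja/6\}$. By (5), the points $x$ with this property have volume at most

$$C\,2^{j(\beta-1)d}\,|E_j\cap\mathbb T|=C\,2^{j/2}\,|E_j\cap\mathbb T|.$$

Summing over $j$ gives the first bound. □

We need the Jörgens–Calabi–Pogorelov theorem for generalized solutions; see [13, Section 4.3] and [7]. It states that *a convex function $\phi\colon\mathbb R^d\to\mathbb R$ with $|\partial\phi(E)|=|E|$ for all Borel sets $E$ is a quadratic polynomial.*

The hypothesis holds whenever $\nabla\phi$ preserves Lebesgue measure. Indeed, the slopes that occur as subgradients at two different points form a null set. So the preimage of $\partial\phi(E)$ under $\nabla\phi$ differs from $E$ by a null set.

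The next observation lets us apply the theorem across walls.

**OBSERVATION 2.** *Let $\phi$ be locally Lipschitz on $\mathbb R^d$, or on $(-1,1)^d$, and even in each of the coordinates $y_i$, $i\in I$. Suppose that, on the part where these coordinates are positive, $\phi$ is convex and $\partial_i\phi\ge0$ almost everywhere for $i\in I$. Then $\phi$ is convex.*

*Proof.* The function $\phi$ arises by substituting the convex functions $|y_i|$ into a convex function that is nondecreasing in those arguments. □

Fix a smooth function $\psi\ge0$ of integral 1, supported in the unit ball. Let $\psi_r(y)=r^{-d}\psi(y/r)$, and put $c_0=\frac1{12}\min\varrho$.

**LEMMA 3.** *For all $\Lambda,K\ge1$ there is a $\delta\in(0,1/K]$, depending only on $\Lambda$, $K$, $d$, and $\varrho$, with the following property. If $0<\lambda\le\delta$, if $x$ is $\Lambda\lambda$-calm and $(\lambda,\delta)$-quiet, and if $|f(x)|>\lambda$, then*

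$$|\psi_{K\lambda}*(\varrho f)(x)|\ge c_0\lambda.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\lambda_k\le\delta_k\to0$ and base points $x_k$. In the $k$th counterexample put

$$f_k(y)=\frac{f(x_k+\lambda_ky)}{\lambda_k},\qquad u_k(y)=\frac{u(x_k+\lambda_ky)}{\lambda_k^2}+\text{const},\qquad\varrho_k(y)=\varrho(x_k+\lambda_ky),$$

and $v_k=\nabla u_k$. Choose the constant so that $u_k$ has mean zero on the unit ball. We pass to subsequences freely. By uniform continuity, $\varrho_k$ converges locally uniformly to a constant $\varrho_\infty\ge\min\varrho$.

Calmness gives

$$|f_k(y)|\le\Lambda(1+|y|)^{1/\beta}. \tag{6}$$

We claim that quietness gives

$$v_k-f_k\to0\ \text{ in }L^1_{\rm loc},\qquad\int\big[\zeta(y+f_k(y))-\zeta(y)\big]\varrho_k(y)\,dy\to0 \tag{7}$$

for every compactly supported $C^1$ function $\zeta$. For the second statement, write the bracket on the right side of (2) as $\int_0^1\langle\nabla\zeta(z_\tau),g_1-g_2\rangle\,d\tau$, and rescale. A point with $H\le\delta_k\lambda_k$ matters only if it lies within rescaled distance $\delta_k$ of the support of $\zeta$. Such points contribute $O(\delta_k)$ in total. The other points contribute $O(\delta_k)$ by the definition of quietness, once $B(0,1/\delta_k)$ contains the support. The first statement follows from $|v-f|\le H$ by the same splitting.

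Parallel walls are now $1/\lambda_k$ apart. We may therefore assume that, in each coordinate direction, at most one wall converges and all others escape to infinity. The limit walls cut $\mathbb R^d$ into at most $2^d$ open convex chambers.

By (6) and (7), the $u_k$ are bounded in $W^{1,1}_{\rm loc}(\mathbb R^d)$, so they converge in $L^1_{\rm loc}$ to some $u_\infty$. On any compact convex subset of a chamber, $u_k+\frac12|y|^2$ is eventually convex. Hence $v_k$ converges almost everywhere to a field $v_\infty$. By (6), (7), and dominated convergence, both $f_k$ and $v_k$ converge to $v_\infty$ in $L^1_{\rm loc}(\mathbb R^d)$. It follows that $v_\infty=\nabla u_\infty$ on all of $\mathbb R^d$, that $v_\infty$ obeys (6), and that $u_\infty$ is locally Lipschitz.

Consider the map $y\mapsto y+v_\infty(y)$. By (6), the integrands in (7) are supported in a ball independent of $k$. Passing to the limit shows that this map preserves Lebesgue measure. It also sends almost every point of a chamber into the closure of that chamber. Finally, $u_\infty$ is even with respect to the limit walls.

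In coordinates whose origin lies on all limit walls, Observation 2 shows that $u_\infty+\frac12|y|^2$ is convex on $\mathbb R^d$. By the Jörgens–Calabi–Pogorelov theorem, $v_\infty$ is affine. Since it grows sublinearly, it is a constant vector $b$.

We have $1<|f_k(0)|\le\Lambda$. By Observation 1, $|v_k|\ge1/6$ on a subset of $B(0,\Lambda)$ of volume at least $c$. Thus $|b|\ge1/6$, and

$$|\psi_K*(\varrho_kf_k)(0)|\to\varrho_\infty|b|\ge2c_0.$$

This contradicts the choice of the sequence. □

## 4. Bounding the Displacement

It remains to estimate the averages that occur in Lemma 3. We first collect the linear tools. In this section $|x-z|$ denotes distance on $\mathbb T$.

Let $P$ be the orthogonal projection of periodic vector fields onto gradients of periodic functions. Its entries are second-order Riesz transforms. By the Calderón–Zygmund theorem ([9] and [20, Chapter II]),

$$|\{|PY|>t\}|\le C\|Y\|_1/t,\qquad\|PY\|_q\le Cq\|Y\|_q\quad(2\le q<\infty).$$

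Let $G$ be the Green function of the Laplacian on $\mathbb T$. For $0<r\le1$, put $G_r=\psi_r*G$ and

$$P_rY=P(\psi_r*Y)=(D^2G_r)*Y.$$

The usual bounds $|D^jG(y)|\le C|y|^{2-d-j}$, for $y\ne0$ and $1\le j\le3$, imply

$$|D^2G_r(y)|\le C(r+|y|)^{-d},\qquad|D^3G_r(y)|\le C(r+|y|)^{-d-1}. \tag{8}$$

(For $|y|\le2r$, let all derivatives but one fall on $\psi_r$.) In particular, $\|D^2G_r\|_1\le C(1+\log(1/r))$. So, for $q\ge2$ and for any vector measure $J$ of total variation $\|J\|$,

$$\|P_rY\|_q\le C\min\{q,1+\log(1/r)\}\,\|Y\|_q,\qquad|\{|P_rJ|>t\}|\le C\|J\|/t. \tag{9}$$

Both bounds also hold for convolution with $\psi_r$.

Put $\alpha=1-1/(4d)$. In the next lemma, it is essential that $\alpha<1$ and that $C$ does not depend on $\Lambda$.

**LEMMA 4.** *For every $\Lambda\ge1$ there are $\delta\in(0,1]$ and $C_\Lambda$, depending only on $\Lambda$, $d$, and $\varrho$, such that for $0<\lambda\le\delta$, $0<\kappa\le\delta$, and $2\le q<\infty$,*

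$$|\{|f|>\lambda\}|\le C\int_{\{|v|\ge\Lambda\lambda/6\}}\Big(\frac{|v|}{\Lambda\lambda}\Big)^{\alpha}+\frac{C_\Lambda}{\lambda}\int_{\{H>\kappa\lambda\}}H+\Big(\frac{CN}{\lambda}\Big)^q\int_{\{H\le\kappa\lambda\}}H^q,$$

*where $N=\min\{q,1+\log(1/\lambda)\}$.*

*Proof.* Let $K\ge2\Lambda$ be a number to be chosen in terms of $\Lambda$, and take $\delta$ from Lemma 3. Put $a=\Lambda\lambda$ and $r=K\lambda\le1$. By Lemma 2, the points that are not $a$-calm or not $(\lambda,\delta)$-quiet are accounted for by the first two terms. By Lemma 3, it remains to bound the volume of the set of calm points $x$ with

$$|\psi_r*(\varrho f)(x)|\ge c_0\lambda. \tag{10}$$

Since $P\nabla U=\nabla U$, equation (4) gives

$$\psi_r*(\varrho f)=P_r(\varrho f)+\psi_r*F-P_rF. \tag{11}$$

Fix a calm point $x$ and apply (2) to the components of $\zeta(z)=-\nabla G_r(x-z)$. For this choice, $\int D\zeta(z)Y(z)\,dz=P_rY(x)$ for every field $Y$.

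Consider the left side of (2). Calmness and $r\ge2a$ imply $|f(z)|\le(r+|x-z|)/2$ for all $z$. By (8) and Taylor's formula, the left side differs from $P_r(\varrho f)(x)$ by at most

$$C\int\frac{|f(z)|^2\,dz}{(r+|x-z|)^{d+1}}\le\frac{Ca^2}{r}+CE(x),\qquad\text{where}\quad E(x)=\int_{\{|f|>a\}}\frac{|f(z)|^2\,dz}{(r+|x-z|)^{d+1}}.$$

Now consider the right side. Where $H\le\kappa\lambda$, we have $|g_1|,|g_2|\le\lambda\le r/2$. This part of the integral therefore differs by at most $C\lambda^2/r$ from

$$P_r\big(\varrho\,(g_1-g_2)\mathbf 1_{\{H\le\kappa\lambda\}}\big)(x).$$

The remaining part is exactly $P_rJ(x)$, where the vector measure $J$ is given by

$$\int\langle Y,dJ\rangle=\int_{\{H>\kappa\lambda\}}\varrho(z)\int_0^1\langle Y(z_\tau),g_1(z)-g_2(z)\rangle\,d\tau\,dz.$$

Its total variation is at most $C\int_{\{H>\kappa\lambda\}}H$.

Split $F$ in (11) according to the same two sets. At every calm point we obtain

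$$|\psi_r*(\varrho f)(x)|\le|Y_1(x)|+|Y_2(x)|+CE(x)+C\Lambda^2\lambda/K,$$

where, by (9), the fields $Y_1$ and $Y_2$ satisfy

$$\|Y_1\|_q^q\le(CN)^q\int_{\{H\le\kappa\lambda\}}H^q,\qquad|\{|Y_2|>t\}|\le\frac Ct\int_{\{H>\kappa\lambda\}}H.$$

Require $K$ to be so large that $C\Lambda^2/K<c_0/4$. Then (10) forces one of $|Y_1(x)|$, $|Y_2(x)|$, and $CE(x)$ to exceed $c_0\lambda/4$. The first two possibilities are accounted for by the third and second terms of the lemma, respectively.

For the last possibility, we integrate $E$ over the calm points. If $t=|f(z)|>a$, then all calm points have distance at least $a(t/a)^\beta$ from $z$. The integral of $t^2(r+|x-z|)^{-d-1}$ over the calm points $x$ is thus at most

$$\frac{Ct^2}{r+a(t/a)^\beta}\le\frac{Ct^2}{r^\gamma\big(a(t/a)^\beta\big)^{1-\gamma}}=Ca\Big(\frac ar\Big)^\gamma\Big(\frac ta\Big)^\alpha.$$

Here $\gamma=1/(4d+2)$, so that $2-\beta(1-\gamma)=\alpha$. By Markov's inequality and $|f|\le|v|$, the calm points with $CE(x)>c_0\lambda/4$ have volume at most

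$$C\Lambda\Big(\frac\Lambda K\Big)^\gamma\int_{\{|v|>a\}}\Big(\frac{|v|}a\Big)^\alpha.$$

We finish by also requiring $\Lambda(\Lambda/K)^\gamma\le1$. □

**LEMMA 5.** *Let $H$ be a control, let $1\le p<\infty$ and $0<\lambda_0\le1$, and put $\ell=1+\log(1/\lambda_0)$. Then*

$$\|v\|_p\le C\lambda_0+C\min\{p^*,\ell\}\,\|H\|_p.$$

*Proof.* Multiply the first term in Lemma 4 by $p\lambda^{p-1}$ and integrate over all $\lambda>0$. The result is at most

$$C\,\frac p{p-\alpha}\Big(\frac6\Lambda\Big)^p\|v\|_p^p.$$

Since $p/(p-\alpha)\le4d$, we can fix $\Lambda$, independently of $p$, so that this is at most $(\|v\|_p/2)^p$. This also fixes $\delta$ and $C_\Lambda$.

If $\sup|f|>\delta$, then $\|H\|_p\ge c$ by Lemma 1, and the claim follows from (1). So assume $\sup|f|\le\delta$. Then

$$\|f\|_p^p\le2^d\lambda_0^p+\int_{\lambda_0}^{\delta}p\lambda^{p-1}|\{|f|>\lambda\}|\,d\lambda,$$

where the integral is omitted if $\lambda_0\ge\delta$.

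Put $N_0=\min\{2p,\ell\}$ and $N_1=\min\{p/(p-1),p\ell\}$. Both are at least 1. Apply Lemma 4 with $q=2p$ and $\kappa=\delta/N_0$.

For the second term of Lemma 4, the integral of $p\lambda^{p-2}$ over $\lambda_0\le\lambda\le\min\{1,H/\kappa\}$ is at most $N_1(H/\kappa)^{p-1}$. So this term contributes at most $CN_1\kappa^{-p}\|H\|_p^p$.

For the third term, the integral of $p\lambda^{-p-1}$ over $\lambda\ge H/\kappa$ is $(\kappa/H)^p$. So this term contributes at most $(CN_0)^{2p}\kappa^p\|H\|_p^p$.

Taking $p$th roots, we get

$$\|f\|_p\le C\lambda_0+\tfrac12\|v\|_p+CN_0N_1\|H\|_p.$$

We have $N_1\le2$ for $p\ge2$, and $N_0\le4$ for $p\le2$. In both cases $N_0N_1\le8\min\{p^*,\ell\}$. The lemma follows because $\|v\|_p\le\|f\|_p+\|H\|_p$ and $\|v\|_p$ is finite. □

*Proof of the upper bound in Theorem 2.* Take $H=H_0$ and $\lambda_0=n^{-1/d}$. Balls of radius $cn^{-1/d}$ about the sites cover at most half of the cube, so $\operatorname{cost}_p(A)\ge c\lambda_0$. Lemma 5 and (3) give the bound for $p<\infty$. The constants do not depend on $p$, so letting $p\to\infty$ gives the remaining case. □

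*Proof of Theorem 1.* Normalize $u$ to have mean zero. Let $\varrho_1$ be smooth and periodic with $|\varrho-\varrho_1|\le\eta$. Then (4) holds with

$$U=\varrho_1u,\qquad F=\varrho(f-v)+(\varrho-\varrho_1)v-u\nabla\varrho_1,\qquad H=H_0+|F|.$$

Letting $\lambda_0\to0$ in Lemma 5 gives $\|v\|_p\le Cp^*\|H\|_p$. Choose $\eta$ with $Cp^*\eta\le1/2$. Then

$$\|v\|_p\le C'\big(\|H_0\|_p+\|u\|_p\big), \tag{12}$$

where $C'$ depends only on $d$, $p$, and $\varrho$.

By (3), it suffices to show that $\|v\|_p/\|H_0\|_p$ is bounded. Suppose that it tends to infinity along a sequence of instances. Since $\|v\|_p\le C+\|H_0\|_p$, we then have $\|H_0\|_p\to0$. Lemma 1 gives $\sup|f|\to0$.

A subsequence of the functions $u/\|v\|_p$ converges weakly in $W^{1,p}(\mathbb T)$ and strongly in $L^p(\mathbb T)$. Its limit $u_\infty$ has mean zero, and it is nonzero by (12). For smooth periodic $\zeta$, relations (1) and (2) give

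$$\Big|\int\varrho\,\langle\nabla\zeta,v\rangle\Big|\le C_\zeta\big(\|H_0\|_1+\sup|f|\cdot\|v\|_1\big)=o(\|v\|_p).$$

Hence $\operatorname{div}(\varrho\nabla u_\infty)=0$ on $\mathbb T$.

A $W^{1,p}$ solution, $p>1$, of a homogeneous uniformly elliptic equation in divergence form with continuous coefficients lies in $W^{1,q}_{\rm loc}$ for all finite $q$; see [6]. We may therefore test the equation with $u_\infty$ itself. This shows that $u_\infty$ is constant, and thus zero, a contradiction. □

## 5. Lower Bounds

We now prove the lower bound in Theorem 2. The competing assignment is obtained by letting the points of the cube flow along a divergence-free field before assigning them.

Place the origin at the center of the cube, take norms over the cube, and write $r=|x|$. Let $0<\varepsilon\le1/100$ and $\ell=\log(1/\varepsilon)$.

**LEMMA 6.** *Let $d\ge2$ and $\ell\le p^*$. There are a smooth function $u$ and a smooth divergence-free field $b$, both supported in $\{r\le1/4\}$, such that*

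$$\|\nabla u\|_p\ge c\ell,\qquad\|\nabla u+b\|_p\le C,$$

*and such that $\nabla u$, $b$, and their first derivatives are bounded by $C\varepsilon^{-d-1}$.*

*Proof.* For a smooth radial function $g$, the field $Z=g(r)x$ is a gradient. With $u=x_1g(r)$, we therefore have $\Delta u=\partial_1\operatorname{div}Z$. Let $e_1$ be the first unit vector. For any real $\theta$, the field

$$b=\theta\big(\nabla u-(\operatorname{div}Z)e_1\big)=\theta\big(\nabla u-(d\,g+rg')e_1\big)$$

is then divergence-free. Choose a smooth cutoff $0\le\chi\le1$ that equals 1 on $[2\varepsilon,1/8]$, vanishes outside $[\varepsilon,1/4]$, and satisfies $|\chi^{(j)}(r)|\le Cr^{-j}$ for $j=1,2$.

If $p\le2$, take $g=\chi r^{-d}$ and $\theta=-1$. Then $\nabla u+b=r^{1-d}\chi'e_1$, whose norm is at most $C\varepsilon^{-d/p^*}\le C$. For $2\varepsilon<r<1/8$ we have $|\nabla u|\ge r^{-d}$, as $d\ge2$. So $\|\nabla u\|_p\ge\|\nabla u\|_1\ge c\ell$.

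If $p>2$, take $g(r)=\int_r^\infty\chi(t)\,dt/t$ and $\theta=1/(d-1)$. The multiples of $ge_1$ in $\nabla u+b$ cancel, leaving $|\nabla u+b|\le Cr|g'|\le C$. For $r<\varepsilon$ we have $|\nabla u|=g(0)\ge c\ell$. So $\|\nabla u\|_p\ge c\ell\varepsilon^{d/p}\ge c\ell$.

The derivative bounds are immediate in both cases. □

*Proof of the lower bound in Theorem 2.* Let $M=C\varepsilon^{-d-1}\ge2$ be the bound in Lemma 6. Put $\tau=M^{-2}$ and $\phi=\frac12|x|^2+\tau u$. The eigenvalues of $D^2\phi$ lie in $[1/2,3/2]$.

Divide the cube into $\lceil1/\tau\rceil^d$ equal subcubes, and take the tangent hyperplanes of $\phi$ at their centers $z$. The upper envelope of these hyperplanes projects to a power diagram with sites $\nabla\phi(z)$. Let $L$ be the induced assignment.

At a point $x$, the hyperplane belonging to $z$ lies below $\phi$ by an amount between $\frac14|x-z|^2$ and $\frac34|x-z|^2$. The highest hyperplane thus has $|x-z|\le C\tau$. It follows that $|L(x)-\nabla\phi(x)|\le C\tau$, and so

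$$\operatorname{cost}_p(L)\ge\tau(c\ell-C).$$

Let $\Phi$ be the flow of $b$ at time $\tau$. It is a volume-preserving bijection of the cube, so $A=L\circ\Phi$ has the same capacities as $L$. Moreover,

$$A(x)-x=\tau\big(b(x)+\nabla u(x)\big)+O(\tau^2M^2+\tau).$$

As $\tau M^2=1$, this gives $\operatorname{cost}_p(A)\le C\tau$.

The number of sites is at most $e^{C_1\ell}$, where $C_1$ depends only on $d$. Take $\ell=\min\{p^*,(\log n)/C_1\}$. If $\ell$ exceeds a sufficiently large constant, we obtain $R_d(p,n)\ge c\ell$. Otherwise the trivial bound $R_d(p,n)\ge1$ suffices. □

## 6. Some Consequences

Because the constant in Theorem 1 does not depend on the sites, the theorem passes to arbitrary target measures. Let $W_p$ denote the $p$-Wasserstein distance. For every probability measure $\nu$, there is a gradient of a convex function that carries $\mu$ to $\nu$, and it is unique $\mu$-almost everywhere [5], [18]. It is called the *Brenier map*.

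**COROLLARY 1.** *Let $\varrho$ be continuous and nonvanishing on $Q$, let $1<p<\infty$, and let $\nu$ be a probability measure on $\mathbb R^d$ with finite $p$th moment. The Brenier map $T$ from $\mu$ to $\nu$ satisfies*

$$W_p(\mu,\nu)\le\|T-\mathrm{id}\|_{L^p(\mu)}\le C_pW_p(\mu,\nu).$$

*Proof.* The first inequality holds by definition. For the second, choose finitely supported measures $\nu_k$ tending to $\nu$ in $W_p$. By [3], some power diagram induces an assignment $L_k$ that carries $\mu$ to $\nu_k$. By [14], some assignment attains $W_p(\mu,\nu_k)$. So Theorem 1 gives $\operatorname{cost}_p(L_k)\le C_pW_p(\mu,\nu_k)$.

As in Lemma 1, a subsequence of the $L_k$ converges almost everywhere to the gradient of a convex function. This gradient carries $\mu$ to $\nu$ and therefore equals $T$. Fatou's lemma completes the proof. □

The theorem of [3] also covers assignments of a finite set $X$ of $m$ points. For these, capacities count points, and we put

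$$\operatorname{cost}_p(A)=\Big(\frac1m\sum_{x\in X}|A(x)-x|^p\Big)^{1/p}.$$

Comparison of norms in $\mathbb R^m$ shows that a least-squares assignment is optimal for the exponent $p$ up to the factor $m^{|1/2-1/p|}$. For general $X$, nothing better is true.

**OBSERVATION 3.** *For every $m\ge2$ there are $m$ points and $m$ sites of capacity one in the plane, and two least-squares assignments for them, whose costs differ by the factor $m^{|1/2-1/p|}$ for every $p$.*

*Proof.* Let $z_j=(\cos j\theta,\sin j\theta)$ and $D(j)=|z_j-z_0|^2=4\sin^2(j\theta/2)$. By continuity we can choose $0<\theta<2\pi/m$ with $D(m)=mD(1)$. The function $\sin^2t/t$ first increases and then decreases on $(0,\pi)$. Hence $D(j)\ge jD(1)$ for $1\le j\le m$.

Take $X=\{z_0,\dots,z_{m-1}\}$ and $S=\{z_1,\dots,z_m\}$. Iterating any bijection $X\to S$ leads from $z_0$ to $z_m$, so its sum of squared distances is at least $mD(1)$. This value is attained by the shift $z_j\mapsto z_{j+1}$. It is also attained by sending $z_0$ to $z_m$ and fixing all other points. These two assignments have costs $\sqrt{D(1)}$ and $m^{1/2-1/p}\sqrt{D(1)}$. □

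The situation changes if $X$ is evenly spread. Call a set $X$ of $m$ points in the interior of $Q$ an *$\eta$-discretization* of $\mu$ if there is a measurable map $\xi\colon Q\to X$ with $|\xi(z)-z|\le\eta$ whose fibers all have measure $1/m$. For example, the centers of a regular grid of $m$ subcubes discretize the uniform measure with $\eta=\frac12\sqrt d\,m^{-1/d}$.

**COROLLARY 2.** *Let $\varrho$ be continuous and nonvanishing on $Q$, and let $1<p<\infty$. Let $X$ be an $\eta$-discretization of $\mu$, and let $S\subset Q$ be finite. If $L\colon X\to S$ is a least-squares assignment subject to its capacities, and $A\colon X\to S$ has the same capacities, then*

$$\operatorname{cost}_p(L)\le C_p'\big(\operatorname{cost}_p(A)+\eta\big),$$

*where $C_p'$ depends only on $d$, $p$, and $\varrho$.*

*Proof.* By [3], $L$ is induced by a power diagram. Let $\bar L\colon Q\to S$ be induced by the same diagram, and form its periodic functions $u$ and $v$ as in Section 2. Since $S\subset Q$, Observation 2 applies around every lattice point. So $\phi=u+\frac12|x|^2$ is convex on $\mathbb R^d$.

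Let $\omega(z)$ be the diameter of the image under $\partial\phi$ of the closed ball of radius $\eta$ about $z$. Then $|\bar L(z)-L(\xi(z))|\le\omega(z)$ almost everywhere on $Q$. We bound $\omega$ by an argument like that of [10].

The interior Lipschitz estimate for convex functions [12, Section 6.3], together with Poincaré's inequality, has the following consequence. For any vector $b$, the diameter of $\partial\phi(B(z,t))$ is at most $C$ times the mean of $|\nabla\phi-b|$ over $B(z,2t)$. Poincaré's inequality for functions of bounded variation, and $|D^2\phi|\le C\Delta\phi$, then give

$$\omega(z)\le C\eta^{1-d}\,\Delta\phi(B(z,4\eta)).$$

Let $R\ge4\eta$, and let $D(x)$ be the diameter of $\partial\phi(B(x,3R))$. On $B(x,R)$ we have $\omega\le D(x)$. Integration by parts against a cutoff function gives

$$\int_{B(x,R)}\omega\le C\eta\,\Delta\phi(B(x,2R))\le C\eta R^{d-1}D(x).$$

So the mean of $\omega^p$ over $B(x,R)$ is at most $C(\eta/R)D(x)^p$. In turn, $D(x)$ is at most $CR$ plus $C$ times the mean of $|v|$ over $B(x,6R)$. Integrating over $x\in\mathbb T$ yields

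$$\|\omega\|_p\le C(\eta/R)^{1/p}\big(R+\|v\|_p\big). \tag{13}$$

The maps $L\circ\xi$ and $A\circ\xi$ have the same distribution. By the triangle inequality, the $W_p$-distance from $\mu$ to the distribution of $\bar L$ is at most $\operatorname{cost}_p(A)+\eta+C\|\omega\|_p$. Corollary 1 bounds $\|v\|_p$ by $CC_p$ times this quantity.

Choose for $R$ a sufficiently large multiple of $\eta$ in (13). Then both $\|v\|_p$ and $\|\omega\|_p$ are at most a constant times $\operatorname{cost}_p(A)+\eta$. The claim follows from $\operatorname{cost}_p(L)\le\eta+C\|v\|_p+C\|\omega\|_p$. □

## 7. Concluding Remarks

Several questions remain. Our constants come from compactness arguments, and it would be useful to have explicit ones. For the uniform density and fixed $1<p<\infty$, can the constant be chosen independently of the dimension? We used the shape of the cube in order to reflect in its facets, and we do not know whether Theorem 1 holds on every convex body. We also do not know which nonuniform densities admit the bounds of Theorem 2. Finally, can the additive term in Corollary 2 be removed when $X$ is a regular grid?
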